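# THE OPTIMAL MONTE CARLO ERROR FOR SMOOTH PERIODIC FUNCTIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study Monte Carlo integration of smooth periodic functions of one variable from $n$ function values. For the Hardy ball of a strip of half-width $\tau\ge\log 2$ we find a strictly optimal linear method for every $n$. Its error is the reciprocal of the largest eigenvalue of a Toeplitz matrix. For strips of any width, including the ball of bounded analytic functions, and for Gevrey classes, we compute the sharp asymptotic constant among all methods, nonlinear and adaptive ones included. For Sobolev classes of order $r$ the constant in Bakhvalov's rate is determined up to a factor $1+O(\sqrt r\,4^{-r})$.

*Mathematics Subject Classification.* Primary 41A44; Secondary 65C05, 65D30.

*Key words and phrases.* Monte Carlo integration, sharp constant, analytic functions, Toeplitz matrix, least favorable distribution.

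## 1. INTRODUCTION

Our subject is the smallest root mean square error with which
$$\operatorname{Int}(f):=\frac1{2\pi}\int_0^{2\pi}f(x)\,dx$$
can be computed from $n$ randomly chosen values of a smooth periodic function $f$.

Without smoothness the answer is known. Mathé [Mat92], [Mat95] proved that the best linear method on the unit ball of the continuous functions has error $1/(1+\sqrt n)$. The same number occurs in the statistical work of Hodges and Lehmann [HL50]. For smooth functions the literature provides optimal orders, beginning with Bakhvalov's $n^{-r-1/2}$ for smoothness $r$ [Bak59]; see [Ull17], [GKS22] and the surveys [HN02], [Nov23]. On the circle this order is attained by a shifted rectangle rule with a random number of nodes, an idea from [Bak61].

Orders do not identify the best method. Nor do they tell whether nonlinearity or adaption improves the constant, and in the randomized setting adaption can help even for integration [Hei24]. We know of no earlier answer to these questions for the classes below.

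Let $e_n^{lin}$ denote the optimal error of linear Monte Carlo methods, the quantity studied by Mathé, and $e_n^{mc}$ that of all Monte Carlo methods. We shall prove the following.

For functions analytic in a strip $|\operatorname{Im}x|<\tau$ with $\tau\ge\log2$, Mathé's problem has an exact solution (Theorem 1 and Corollary 1). For instance, on the class $\|\operatorname{Re}f(\cdot+i\tau)\|_2\le1$,
$$e_n^{lin}=\frac{2}{\,n+1+\dfrac{\sinh (n+1)\tau}{\sinh\tau}\,}\qquad\text{for every } n\ge1 .$$

For every $\tau>0$, on the real functions which are analytic and bounded by one in the strip,
$$e_n^{mc}\sim e_n^{lin}\sim(1-q)\sqrt{2Lq^{L-1}}\;\mathrm e^{-\tau n},\qquad q=\mathrm e^{-2\tau},\quad L=\Big\lfloor\frac1{1-q}\Big\rfloor ,$$
with an exponentially small relative remainder (Theorem 2). Here $\sim$ means that the quotient tends to one.

The last section gives the sharp constant for Gevrey and related classes. It also gives explicit bounds for the Sobolev constant, which differ by less than $5\%$ for $r=3$ and less than $0.4\%$ for $r=5$ (Theorem 3).

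## 2. OPTIMAL INTEGRATION OF ANALYTIC FUNCTIONS

We use the framework of [TWW88]. Functions are defined on $\mathbb T=\mathbb R/2\pi\mathbb Z$ with normalized measure. We write $z=\mathrm e^{ix}$ and $\hat f(k)=\operatorname{Int}(fz^{-k})$. Given positive numbers $a_k=a_{-k}$ with $\sum a_k^{-2}<\infty$, let
$$B_a:=\Big\{f:\mathbb T\to\mathbb R,\quad \|f\|_a^2:=\sum_{k\in\mathbb Z}a_k^2|\hat f(k)|^2\le1\Big\}.$$
By $H_p^\tau$ we denote the real functions on $\mathbb T$ which extend analytically to the strip and satisfy $\sup_{|y|<\tau}\|f(\cdot+iy)\|_p\le1$. Thus $H_2^\tau=B_a$ with $a_k=\sqrt{\cosh2\tau k}$. If the bound is imposed on the real part only, we obtain the class $h_2^\tau=B_a$ with $a_k=\cosh\tau k$.

Let $\mathfrak M_n$ be the set of rules $u(f)=\sum_{j=1}^nc_jf(x_j)$ with arbitrary real weights. A *linear Monte Carlo method* is a random element of $\mathfrak M_n$. A *deterministic method* chooses $n$ nodes successively, each as a Borel function of the values already seen, and returns a Borel function of all $n$ values. A *Monte Carlo method* is a jointly measurable random choice of a deterministic method. Its error on a class $F$ is
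$$e(u,F):=\sup_{f\in F}\big(\mathbf E\,|\operatorname{Int}(f)-u(f)|^2\big)^{1/2}.$$
The infimum over linear methods is $e_n^{lin}(F)$, and the infimum over all methods is $e_n^{mc}(F)$.

A rule will be described by its residuals $R_k(u):=\operatorname{Int}(z^k)-u(z^k)$, which satisfy $R_{-k}=\overline{R_k}$. We first record the familiar effect of a random shift.

**Lemma 1.** *Every linear Monte Carlo method satisfies*
$$e(u,B_a)^2\ge\sup_k\ a_k^{-2}\,\mathbf E|R_k(u)|^2 .$$
*After an independent uniform shift of all nodes, its squared error equals the right-hand side.*

**Proof:** For $k=0$ test with $1/a_0$. For $k\ne0$ average the squared errors at $\sqrt2\cos (kx)/a_k$ and $\sqrt2\sin (kx)/a_k$. After a shift by $\theta$ the error at $f$ is $\sum_k\hat f(k)R_k(u)\mathrm e^{ik\theta}$, whose mean square is $\sum_k|\hat f(k)|^2\,\mathbf E|R_k(u)|^2$. □

All our lower bounds rest on the next inequality. Let $J$ be the matrix with all entries equal to one.

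**Lemma 2.** *Let $h>n$, and let $W=(W_{jl})_{j,l=0}^{h-1}$ be a symmetric matrix with positive entries such that $J-W$ is positive semidefinite. Put*
$$\nu_k:=\sum_{j-l=k}\frac1{W_{jl}},\qquad |k|<h .$$
*Then every $u\in\mathfrak M_n$ satisfies*
$$\sum_{|k|<h}\nu_k|R_k(u)|^2\ge h-n. \tag{1}$$

**Proof:** The coefficient vectors of the polynomials in $z$ of degree less than $h$ which vanish at the nodes form a subspace of $\mathbb C^h$ of dimension $d\ge h-n$. Let $\Pi$ be the orthogonal projection onto it. Each column of $\Pi$ belongs to this subspace. Hence $f:=\sum_{j,l}\Pi_{jl}z^{j-l}$ vanishes at the nodes, while $\operatorname{Int}(f)=\operatorname{tr}\Pi=d$. By the Cauchy–Schwarz inequality,
$$d^2=\Big|\sum_{j,l}\Pi_{jl}R_{j-l}(u)\Big|^2\le\Big(\sum_{j,l}W_{jl}|\Pi_{jl}|^2\Big)\Big(\sum_k\nu_k|R_k(u)|^2\Big).$$
By Schur's product theorem $(|\Pi_{jl}|^2)$ is positive semidefinite, so its scalar product with $J-W$ is nonnegative. The first factor is therefore at most $\sum_{j,l}|\Pi_{jl}|^2=d$. □

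**Remark 1.** For $W=J$, inequality (1) is a case of the lower bounds obtained by Vybíral's Schur product technique, see [Vyb20] and [KV23, Corollary 1]. For analytic and Gevrey classes this choice loses a factor two in the squared error. The freedom to choose $W$ makes the bound sharp.

**Theorem 1.** *Let $n\ge1$, let $\rho$ be the largest eigenvalue of $A=(a_{j-l})_{j,l=0}^n$, and let $v$ be its positive unit eigenvector. Suppose that*

(i) *$A$ has no other positive eigenvalue, and*

(ii) *$\rho\le a_0+a_k$ for all $k>n$.*

*Then the following holds.*

(1) $e_n^{lin}(B_a)=1/\rho$.

(2) *An optimal method is the uniform random shift of a single rule. Its nodes are the zeros of $\sum_jv_jz^j$. Its weights are positive and are determined by $R_k=a_k/\rho$, $|k|\le n$.*

**Proof:** We begin with the upper bound. By Perron's theorem $\rho$ is simple, so $I-A/\rho$ is a positive semidefinite Toeplitz matrix of size $n+1$ and rank $n$. Carathéodory's theorem [GS58, Ch. 4] states that the entries $t_{j-l}$ of any such matrix have the form $t_k=\sum_{j=1}^nc_j\mathrm e^{ikx_j}$, $|k|\le n$, with distinct $x_j$ and positive $c_j$.

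The resulting rule $u$ has $R_k(u)=a_k/\rho$ for $|k|\le n$. For $|k|>n$, assumption (ii) gives
$$|R_k(u)|\le\sum_jc_j=1-a_0/\rho\le a_k/\rho .$$
By Lemma 1 the shifted rule has error $1/\rho$. The description of the nodes follows from $u(|\sum_j v_jz^j|^2)=v^T(I-A/\rho)v=0$.

For the lower bound take $h=n+1$ and $W_{jl}:=a_{j-l}/(\rho v_jv_l)$. By (i) the matrix $\rho vv^T-A$ is positive semidefinite, hence so is $J-W$. For any linear Monte Carlo method $u$, Lemmas 2 and 1 yield
$$1\le\sum_k\nu_k\mathbf E|R_k(u)|^2\le e(u,B_a)^2\sum_{j,l}\frac{a_{j-l}^2}{W_{jl}}=e(u,B_a)^2\,\rho\,v^TAv=e(u,B_a)^2\rho^2.\qquad\square$$

To apply the theorem, fix $h$ and put $C_j:=\cosh\tau(j-\frac{h-1}2)$ and $S_j:=\sinh\tau(j-\frac{h-1}2)$ for $0\le j<h$. Then
$$\cosh\tau(j-l)=C_jC_l-S_jS_l,\qquad\sum_jC_jS_j=0,\qquad D_h:=\sum_jC_j^2=\frac12\Big(h+\frac{\sinh h\tau}{\sinh\tau}\Big). \tag{2}$$

**Corollary 1.** *For $\tau\ge\log2$ and every $n\ge1$,*
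$$e_n^{lin}(h_2^\tau)=\frac1{D_{n+1}},\qquad e_n^{lin}(H_2^\tau)=\frac1{\lambda_{\max}\big[\big(\sqrt{\cosh2\tau(j-l)}\,\big)_{j,l=0}^n\big]}.$$

**Proof:** Let $h=n+1$. For $h_2^\tau$, the identities (2) give both (i) and $\rho=D_h$.

For $H_2^\tau$, the matrix $A$ is congruent, by a diagonal matrix, to $(\sqrt{s_j+s_l})$ with $s_j=\mathrm e^{4\tau j}$. If $\sum_j\xi_j=0$, then
$$\sum_{j,l}\xi_j\xi_l\sqrt{s_j+s_l}=-\frac1{2\sqrt\pi}\int_0^\infty\Big(\sum_j\xi_j\mathrm e^{-\lambda s_j}\Big)^2\lambda^{-3/2}\,d\lambda\le0 ,$$
which proves (i). Since $\cosh2x\le2\cosh^2x$, we have $\rho\le\sqrt2D_h$ in this case.

Finally, $2\sinh\tau\ge3/2$ and $h\le\sqrt2+2^h/3$ imply
$$2D_h\le h+\tfrac23\mathrm e^{h\tau}\le\sqrt2+\mathrm e^{h\tau}.$$
Thus $D_h\le1+\cosh h\tau$ and $\sqrt2D_h\le1+\sqrt{\cosh2h\tau}$, which is (ii) in the two cases. □

Two more tools are needed for arbitrary strips and arbitrary methods.

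The first is the rectangle rule after a change of variables. Let $\Phi$ be smooth, with $\Phi'>0$ and $\Phi(x+2\pi)=\Phi(x)+2\pi N$, and put $\varphi=\mathrm e^{i\Phi}$. With $\theta$ uniform on $\mathbb T$, define the $N$-point rule
$$u_\varphi(f):=\sum_{x\in\mathbb T:\ \varphi(x)=\mathrm e^{i\theta}}\frac{f(x)}{\Phi'(x)} .$$
For Blaschke products $\varphi$ these are the Clark measures [Cla72], closely related to Szegő quadrature [JNT89]. The substitution $\theta=\Phi(x)$ shows that the $j$-th Fourier coefficient of $\theta\mapsto u_\varphi(f)$ is $\operatorname{Int}(f\varphi^{-j})$. Hence $u_\varphi$ is unbiased, and
$$\mathbf E_\theta|R_k(u_\varphi)|^2=\sum_{j\ge1}\Big(|\widehat{\varphi^j}(k)|^2+|\widehat{\varphi^j}(-k)|^2\Big). \tag{3}$$

The second tool is Gaussian conditioning. Let $\sigma_k=\sigma_{-k}>0$ for $|k|\le m$, where $m\ge n$. With independent standard normal $\gamma_k,\gamma_k'$ put
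$$G:=\sigma_0\gamma_0+\sqrt2\sum_{k=1}^m\sigma_k(\gamma_k\cos kx+\gamma_k'\sin kx). \tag{4}$$
Fix a deterministic method. We may assume that its nodes are distinct. They form a vector $X(y)$ depending on the data $y\in\mathbb R^n$. Among the rules with nodes $X(y)$ let $u_y$ minimize $\sum_k\sigma_k^2|R_k(u)|^2$, and call the minimum $V(y)$.

The covariance matrix of $G$ at $X(y)$ is nonsingular. Let $\Lambda(y)$ be its Cholesky factor. For a fixed continuous function $Z$ put
$$\xi(y):=\Lambda(y)^{-1}y,\qquad d_Z(y):=\Lambda(y)^{-1}Z(X(y)).$$
We use the following standard facts about the input $G+Z$, cf. [TWW88, Ch. 6]. The first two follow by conditioning on one value after the other, and the third is the minimal norm property of the Gaussian interpolant.

(G1) The data have the density $\pi_Z=\pi_0\exp(\langle d_Z,\xi\rangle-|d_Z|^2/2)$. Under this density $\xi-d_Z$ is standard normal in $\mathbb R^n$.

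(G2) Given $y$, the integral of the input is normal with variance $V(y)$. Its mean is $(\operatorname{Int}-u_y)(Z)$ plus a function of $y$ which does not depend on $Z$.

(G3) If a real trigonometric polynomial $g$ of degree at most $m$ agrees with $Z$ on $X(y)$, then $|d_Z(y)|^2\le\sum_k|\hat g(k)|^2/\sigma_k^2$.

**Theorem 2.** *Let $\tau>0$, $q=\mathrm e^{-2\tau}$, $t=1/(1-q)$, $L=\lfloor t\rfloor$ and*
$$\lambda_n:=2L(1-q)^2q^{\,n+L-1}.$$

(1) *There is $c_\tau>0$ such that, for $2\le p\le\infty$, both $e_n^{mc}(H_p^\tau)^2$ and $e_n^{lin}(H_p^\tau)^2$ are equal to $\lambda_n\big(1+O(\mathrm e^{-c_\tau n})\big)$.*

(2) *This is attained by the uniformly shifted rule $u_\varphi$ with*
$$\varphi=\frac{z^{n+L}}{B(z)},\qquad B(z)=\prod_{j=0}^{L-1}\frac{\zeta_jz-\sqrt{q_j}}{1-\sqrt{q_j}\,\zeta_jz},\qquad q_j=1-\frac1{t-j},$$
*where the $\zeta_j$ are independent and uniform on the unit circle.*

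**Proof:** Since $H_\infty^\tau\subset H_p^\tau\subset H_2^\tau$, it suffices to prove the upper bound for $p=2$ and the lower bound for $p=\infty$. Throughout, $h=n+L$, the number $n$ is large, and constants depend on $\tau$ only.

*The upper bound.* We have $0\le q_j\le q$, so $|B'|$ is uniformly bounded on the circle. Thus $\Phi'=h-|B'|>0$, and $u_\varphi$ has $h-L=n$ nodes.

The squared moduli of the Taylor coefficients of the $j$-th factor of $B$ have the generating function
$$q_j+\frac{(1-q_j)^2s}{1-q_js}=\frac{1+(t-j-2)(1-s)}{1+(t-j-1)(1-s)} .$$
Averaging over the independent rotations removes all mixed terms. Hence these generating functions multiply, and the product telescopes:
$$\sum_{l\ge0}\mathbf E|\hat B(l)|^2s^l=\frac{1+(t-L-1)(1-s)}{1+(t-1)(1-s)}=1-L(1-q)+L(1-q)^2\sum_{l\ge1}q^{l-1}s^l .$$
As $L\ge t-1$, the constant term is at most $L(1-q)^2/q$. Since $|\hat\varphi(k)|=|\hat B(h-k)|$, we obtain $\mathbf E|\hat\varphi(k)|^2\le L(1-q)^2q^{h-k-1}$ for all $k\in\mathbb Z$. So the term $j=1$ in (3) has expectation at most $\lambda_n\cosh2\tau k$.

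The function $\varphi$ is analytic for $|z|>\sqrt q$, and $|\varphi|\le Cq^{3n/8}$ on $|z|=q^{3/8}$. Cauchy's estimate gives
$$|\widehat{\varphi^j}(\pm k)|\le(Cq^{3n/8})^jq^{-3|k|/8}.$$
The terms $j\ge2$ in (3) therefore add up to $O(q^{3n/2})\cosh2\tau k$. By Lemma 1 the squared error is at most $\lambda_n(1+O(q^{n/2}))$.

*The lower bound.* We construct an almost least favorable distribution. The input will be a single random cosine $Z$ of full size plus an exponentially small Gaussian term $G$. We show that for any nodes, either $G$ alone causes a large error, or $G$ conceals $Z$ from the method.

Choose $\delta\in(0,1)$ with $5\sqrt\delta\le\tau/8$. Next choose $\kappa\in(0,1/2)$ such that $\sum_{j\le\kappa n}\binom nj\le\mathrm e^{\delta n/2}$ for all $n$. Finally choose $0<c<\min\{\tau/16,\tau\kappa,\delta\}$. Let $G$ be given by (4) with
$$\sigma_k:=\mathrm e^{-cn-\tau|k|},\qquad|k|\le n .$$

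We use Lemma 2 with
$$W_{jl}:=\frac{\cosh\tau(j-l)}{C_jC_l}=1-\frac{S_j}{C_j}\,\frac{S_l}{C_l}.$$
By (2) and the Cauchy–Schwarz inequality,
$$\sum_k\nu_k\cosh^2\tau k=D_h^2,\qquad\nu_k\cosh\tau k=\sum_{j-l=k}C_jC_l\le D_h .$$
Draw $k$ with probability $\nu_k\cosh^2(\tau k)/D_h^2$ and $\vartheta$ uniformly from $\mathbb T$, independently of each other and of $G$. Put
$$Z:=\frac{\cos(|k|x+\vartheta)}{\cosh\tau k}\quad\text{if }|k|>3n/4,\qquad Z:=0\quad\text{otherwise.}$$
Then $Z\in H_\infty^\tau$. For $|k|\le3n/4$ we have $\nu_k/(2D_h^2)\le C\mathrm e^{-\tau n-\tau|k|}\le\sigma_k^2$. Consequently, for every $u\in\mathfrak M_n$ and every real $b$,
$$\sum_k\sigma_k^2|R_k(u)|^2+\mathbf E_Z\big(b+(\operatorname{Int}-u)(Z)\big)^2\ \ge\ \frac1{2D_h^2}\sum_k\nu_k|R_k(u)|^2\ \ge\ \frac L{2D_h^2}=:\lambda_n^* . \tag{5}$$
Here we used that $(\operatorname{Int}-u)(Z)$ has mean zero. As $4\sinh^2\tau=(1-q)^2/q$, we have $\lambda_n^*=\lambda_n(1+O(n\mathrm e^{-\tau n}))$.

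Now fix a deterministic method. For data $y$ with nodes $x_1,\dots,x_n$ let
$$P(z):=\prod_{j=1}^n(1-z\mathrm e^{-ix_j}).$$
Call $y$ *regular* if $\max_{|z|=1}|P(z)|\le\mathrm e^{\delta n}$.

**Lemma 3.** *For large $n$ the following holds.*

(1) *If $y$ is not regular, then $V(y)\ge\lambda_n^*$.*

(2) *If $y$ is regular, then $|d_Z(y)|\le\varepsilon_n:=2\mathrm e^{-\tau n/16}$ for every realization of $Z$.*

**Proof of the lemma:** (1) Here $\|P\|_2^2\ge\mathrm e^{2\delta n}/(n+1)$. The function $f:=|P|^2/\|P\|_2^2$ has degree $n$, vanishes at the nodes, and satisfies $|\hat f(k)|\le\hat f(0)=1$. Since $|\hat P(j)|\le\binom nj$, we have for $|k|\ge(1-\kappa)n$
$$|\hat f(k)|\le\|P\|_2^{-2}\Big(\sum_{j\le\kappa n}\binom nj\Big)^2\le(n+1)\mathrm e^{-\delta n}.$$
From $1=\sum_k\hat f(k)R_k(u_y)$ we conclude
$$\frac1{V(y)}\le\sum_k\frac{|\hat f(k)|^2}{\sigma_k^2}\le(2n+1)\,\mathrm e^{2(\tau+c)n}\max\big\{\mathrm e^{-2\tau\kappa n},(n+1)^2\mathrm e^{-2\delta n}\big\}=o(q^{-n}).$$

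(2) The function $\delta n-\log|P|$ is harmonic and nonnegative in the unit disc, and equals $\delta n$ at the origin. Harnack's inequality gives
$$-\log|P(z)|\le\frac{2\delta n|z|}{1-|z|}\le2\sqrt\delta\,n\qquad\text{for }|z|=\mathrm e^{-\sqrt\delta}.$$
Hence the Taylor coefficients of $1/P$ of index at most $n$ are bounded by $\mathrm e^{3\sqrt\delta n}$.

Let $3n/4<k<h$ and $l=\lfloor n/2\rfloor$, and let $Q$ be the Taylor polynomial of $1/P$ of degree $k-l-1$. Then
$$g:=z^{-k}(1-PQ)$$
agrees with $z^{-k}$ at the nodes and contains only the frequencies $-l,\dots,n-l-1$. Moreover,
$$\|g\|_\infty\le1+(n+1)\mathrm e^{(\delta+3\sqrt\delta)n}\le\mathrm e^{5\sqrt\delta n}.$$
So a realization of $Z$ with frequency $k$ is interpolated by $\operatorname{Re}(\mathrm e^{-i\vartheta}g)/\cosh\tau k$, which has degree at most $n/2$. By (G3),
$$|d_Z(y)|\le\mathrm e^{cn+\tau n/2}\cdot\mathrm e^{5\sqrt\delta n}\cdot2\mathrm e^{-3\tau n/4}\le\varepsilon_n .$$
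The case $Z=0$ is trivial. □

We return to the theorem. By (G2), the mean square error of the method at the input $G+Z$ is
$$\mathcal R=\int\mathbf E_Z\Big[\Big(V(y)+\big(b(y)+(\operatorname{Int}-u_y)(Z)\big)^2\Big)\pi_Z(y)\Big]dy ,$$
where $b(y)$ does not depend on $Z$. Put $\bar\pi:=\mathbf E_Z\pi_Z$ and distinguish three sets of data.

- If $y$ is not regular, the integrand is at least $\lambda_n^*\bar\pi(y)$, by Lemma 3.
- If $y$ is regular and $|\xi(y)|\le n$, then (G1) and Lemma 3 give $\pi_Z(y)=(1+O(n\varepsilon_n))\bar\pi(y)$, uniformly in $Z$. By (5) the integrand is at least $(1-O(n\varepsilon_n))\lambda_n^*\bar\pi(y)$.
- For the remaining $y$ we have $|\xi-d_Z|>n-1$. By (G1) their $\bar\pi$-measure is $O(\mathrm e^{-n})$.

Thus $\mathcal R\ge\lambda_n^*(1-O(n\varepsilon_n+\mathrm e^{-n}))$, uniformly over deterministic methods. By Fubini's theorem the same bound holds for Monte Carlo methods.

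Finally, let a Monte Carlo method have error $e$ on $H_\infty^\tau$. Truncating its output to $[-1,1]$ does not increase the error. Rescaling by $s:=1+\mathrm e^{-cn/2}$ gives a method with error at most $se$ on $sH_\infty^\tau$. In the strip, $|G|$ is at most $\sqrt2\,\mathrm e^{-cn}$ times the sum of the moduli of $2n+1$ standard normal variables. So the probability that $G+Z\notin sH_\infty^\tau$ decays faster than any exponential. The fourth moment of the error is bounded, hence this event contributes $O(q^{2n})$ to $\mathcal R$. We arrive at
$$s^2e^2\ge\lambda_n^*\big(1-O(n\varepsilon_n+\mathrm e^{-n})\big)-O(q^{2n}),$$
which is the lower bound. □

## 3. APPLICATIONS TO GEVREY AND SOBOLEV CLASSES

Lemma 2 and the rules $u_\varphi$ also apply below analytic smoothness. In the first part of the next theorem, $\omega:[0,\infty)\to\mathbb R$ is continuous, increasing and concave. For large $x$ it is assumed to be twice differentiable, with
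$$0<\omega'(x)\to0,\qquad(1/\omega')'(x)\to0\qquad(x\to\infty). \tag{6}$$
This covers the Gevrey classes, for which $\omega(x)=bx^s$ with $b>0$ and $0<s<1$.

**Theorem 3.**

(1) *If $a_k=\mathrm e^{\omega(|k|)}$ with $\omega$ as above, then*
$$e_n^{mc}(B_a)\sim e_n^{lin}(B_a)\sim\sqrt{\frac{2\omega'(n)}{\mathrm e}}\;\mathrm e^{-\omega(n)} .$$

(2) *Let $a_k=\max\{1,|k|\}^r$ with real $r>1/2$, and put*
$$K_r:=(2r+1)\Big(\frac{2r+1}{2r+2}\Big)^{2r+1},\qquad\epsilon_r:=\frac{4(r+1)}{(3r+2)\binom{2r}r}.$$
*Then, as $n\to\infty$,*
$$\frac{K_r}{1+\epsilon_r}-o(1)\le n^{2r+1}e_n^{mc}(B_a)^2\le n^{2r+1}e_n^{lin}(B_a)^2\le\zeta(2r)K_r+o(1).$$

*In both cases the upper bound is attained by unbiased methods with positive weights.*

**Proof:** In case (1) put $t:=1/(2\omega'(n))$ and $w(x):=\mathrm e^x$. From (6) we get $t\to\infty$, $t=o(n)$ and $x\omega'(x)\to\infty$. We also get $\omega'(n+xt)\sim\omega'(n)$, uniformly for bounded $x$. Therefore
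$$a_k^2/a_n^2\sim w\big((k-n)/t\big)\qquad\text{uniformly for }k-n=O(t). \tag{7}$$
In case (2) put $t:=n$ and $w(x):=(1+x)^{2r}$, $x>-1$.

*The upper bounds.* We let the local density of the nodes vary around $n$, with a distribution proportional to $w$.

Choose $\alpha<0<\beta$ and $K$ such that $Kw$ is a probability density on $[\alpha,\beta]$ with mean zero. Call this law $\mu$. In case (1), $\alpha\to-\infty$ gives $\beta\to1$ and $K\to1/\mathrm e$. In case (2), $\alpha\to-1$ gives $\beta\to1/(2r+1)$ and $K\to K_r$. Fix $\alpha$ and a small $\delta>0$, with $\alpha-3\delta>-1$ in case (2).

View the quantile function of $\mu$ as a function on $\mathbb T$, and let $\psi$ be one of its Fejér means. It has mean zero and takes values in $[\alpha,\beta]$. For sufficiently high degree, the distribution function of $\psi$ is continuous and uniformly within $\delta^2$ of that of $\mu$. Let $\Psi$ be a trigonometric polynomial with $\Psi'=\psi$, and put $g_s:=\mathrm e^{is\Psi}$.

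The probability measure $\mu_s$ with mass $|\hat g_s(l)|^2$ at $l/s$ has the characteristic function
$$\lambda\mapsto\operatorname{Int}\big(g_s(\cdot+\lambda/s)\,\overline{g_s}\big),$$
which tends to $\operatorname{Int}(\mathrm e^{i\lambda\psi})$ as $s\to\infty$. Hence, for all large $s$ and all intervals $I$,
$$\mu_s(I)\le\mu(I)+4\delta^2. \tag{8}$$
Choose $y_0>0$ such that $\operatorname{Re}\psi\in[\alpha-\delta,\beta+\delta]$ for $|\operatorname{Im}x|\le y_0$. Shifting the path of integration by $\pm iy_0$ gives
$$|\hat g_s(l)|\le\exp\big(-y_0s\operatorname{dist}(l/s,[\alpha-\delta,\beta+\delta])\big). \tag{9}$$

Our method is the uniformly shifted rule $u_\varphi$ with
$$\Phi(x):=Nx+t\Psi(x),$$
where $N$ is uniform on the integers in $[n-\delta t,n]$. For large $n$ we have $\Phi'>0$, and the rule has at most $n$ nodes.

For $j\ge1$ and $k\in\mathbb Z$ put $x_{jk}:=(k/j-n)/t$. Then
$$\widehat{\varphi^j}(k)=\hat g_{jt}(k-jN),\qquad\frac{k-jN}{jt}\in[x_{jk},x_{jk}+\delta].$$
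Let $I_0:=[\alpha-3\delta,\beta+2\delta]$. Since $N$ takes at least $\delta t$ values, (8) yields
$$\mathbf E|\widehat{\varphi^j}(k)|^2\le\frac{\mu_{jt}([x_{jk},x_{jk}+\delta])}{\delta t}\le\frac{K(\delta)}t\,w(x_{jk})\qquad\text{if }x_{jk}\in I_0,$$
where $K(\delta)\to K$ as $\delta\to0$. If $x_{jk}\notin I_0$, which is always the case for $k\le0$, then (9) yields
$$|\widehat{\varphi^j}(k)|\le\exp\big(-cjt(1+|x_{jk}|)\big)=\exp\big(-cjt-c|k-jn|\big),$$
with $c>0$ independent of $n,j,k$. Inserting both estimates into (3) we get, for $k\ge0$,
$$\mathbf E|R_k(u_\varphi)|^2\le\frac{K(\delta)}t\sum_{j:\ x_{jk}\in I_0}w(x_{jk})+O\big(\mathrm e^{-ct-c(n-k)_+}\big). \tag{10}$$

The remainder in (10) is $o(a_k^2/(ta_n^2))$, uniformly in $k$. This is clear in case (2). In case (1) it follows from concavity, which gives
$$\omega(n)-\omega(k)\le(n-k)\,\frac{\omega(n)-\omega(0)}n=o(1)\,(n-k),\qquad 0\le k\le n .$$

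In case (2) we have $w(x_{jk})=(k/(jn))^{2r}$, so the sum in (10) is at most $\zeta(2r)a_k^2/a_n^2$.

In case (1) the sum is at most $(1+o(1))a_k^2/a_n^2$. Indeed, for $k\le3n/2$ only $j=1$ can occur, and (7) applies. For $k>3n/2$ the sum is $O(k/n)$, whereas $a_k^2/a_n^2\ge(k/n)^{M_n}$ with $M_n:=\inf_{x\ge n}2x\omega'(x)\to\infty$.

Now apply Lemma 1, and let first $n\to\infty$, then $\delta\to0$, and then $\alpha$ tend to its limit. A diagonal choice of the parameters gives the asserted methods.

*The lower bounds.* Here the relevant frequencies are numerous enough for a Gaussian input to concentrate in $B_a$. This step follows the pattern of Pinsker [Pin80] and Heinrich [Hei92]. Let $h$ and $\nu_k$ be as in Lemma 2, depending on $n$, and suppose that
$$\sum_k\nu_ka_k^2\le T_n,\qquad\max_k\nu_ka_k^2=o(T_n).$$
We claim that
$$e_n^{mc}(B_a)^2\ge(1-o(1))\,\frac{h-n}{T_n}. \tag{11}$$

To see this, fix $\varepsilon\in(0,1)$ and take $G$ from (4) with $\sigma_k^2=(1-\varepsilon)\nu_k/T_n$, $|k|<h$. Then $\|G\|_a^2$ has mean at most $1-\varepsilon$ and variance $2\sum_k\sigma_k^4a_k^4\to0$. So $\mathbf P(G\notin B_a)\to0$.

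By (G2) and (1), the error of a deterministic method at $G$ is, given the data, normal with variance at least $s^2:=(1-\varepsilon)(h-n)/T_n$. The modulus of such a variable is stochastically at least $s|\gamma_0|$. Truncating the squared error at $Ms^2$ and using Fubini's theorem, we find for every Monte Carlo method
$$e(u,B_a)^2\ge s^2\big(\mathbf E\min\{\gamma_0^2,M\}-M\,\mathbf P(G\notin B_a)\big).$$
Letting $n\to\infty$, $M\to\infty$ and $\varepsilon\to0$ proves (11).

We use (11) with $W_{jl}=1-\eta_j\eta_l$ for suitable $\eta_j\in(-1,1)$.

In case (1) let $h=n+\lceil t\rceil$ and fix $\eta\in(0,1)$. Put $\eta_j=-\eta$ for $j<h/2$ and $\eta_j=\eta$ otherwise. Then
$$\nu_k=\frac{h-|k|}{1+\eta^2}\quad\text{for }h/2\le|k|<h,\qquad\nu_k\le\frac h{1-\eta^2}\quad\text{for }|k|<h/2 .$$
Concavity gives $a_k^2\le a_n^2\mathrm e^{(|k|-n)/t}$ for all $k$. Hence the terms $\nu_ka_k^2$ with $|k|<h/2$ add up to $O(n^2\mathrm e^{-n/(3t)})a_n^2=o(t^2a_n^2)$. Each of the other terms is $O(ta_n^2)$, and their sum is at most
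$$\frac{2a_n^2\,\mathrm e^{(h-n)/t}}{1+\eta^2}\sum_{l\ge1}l\mathrm e^{-l/t}=\Big(\frac{2\mathrm e}{1+\eta^2}+o(1)\Big)t^2a_n^2 .$$
By (11), $\liminf ta_n^2e_n^{mc}(B_a)^2\ge(1+\eta^2)/(2\mathrm e)$. Letting $\eta\to1$ finishes this case.

In case (2) let $h=\lceil n(2r+2)/(2r+1)\rceil$ and
$$s_j:=\frac{j+1/2}h,\qquad\alpha_j:=s_j^r,\qquad\beta_j:=(1-s_j)^r,\qquad\eta_j:=\frac{\alpha_j-\beta_j}{\alpha_j+\beta_j}.$$
Then
$$\frac1{W_{jl}}=\frac12+\frac12\,\frac{\alpha_j\alpha_l+\beta_j\beta_l}{\alpha_j\beta_l+\beta_j\alpha_l}.$$
For $s_j>s_l$ we have $s_j-s_l\le s_j(1-s_l)$. Thus $|s_j-s_l|^r\le\alpha_j\beta_l+\beta_j\alpha_l$, and for $j\ne l$
$$\frac{a_{j-l}^2}{W_{jl}}\le\frac{h^{2r}}2\Big(|s_j-s_l|^{2r}+|s_j-s_l|^r(\alpha_j\alpha_l+\beta_j\beta_l)\Big).$$
The terms with $j=l$ are $O(h^r)$. So $\max_k\nu_ka_k^2=O(h^{2r+1})$. Passing from Riemann sums to integrals, we may take
$$T_n=h^{2r+2}\Big(\frac12\int_0^1\!\!\int_0^1|x-y|^{2r}dx\,dy+\int_0^1\!\!\int_0^1|x-y|^rx^ry^r\,dx\,dy+o(1)\Big).$$
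The first summand in the bracket equals $1/((2r+1)(2r+2))$, and the second equals $2/\big((3r+2)(2r+1)\binom{2r}r\big)$. Hence
$$T_n\sim\frac{(1+\epsilon_r)\,h^{2r+2}}{(2r+1)(2r+2)}.$$
Since $h-n\sim h/(2r+2)$, the assertion follows from (11). □

We close with some properties of the optimal methods.

First, the method of Corollary 1 is biased in the same way as Mathé's. In both cases its expectation is $(1-e_n^{lin})\operatorname{Int}(f)$. On the other hand, Theorems 2 and 3(1) show that on their classes bias, negative weights, nonlinearity and adaption together gain only a factor $1+o(1)$.

Secondly, rectangle rules are not optimal, however they are randomized. A rectangle rule with a random shift and a random number $N\le n$ of nodes has $\mathbf E|R_k|^2\ge\mathbf P(N=k)$. By Lemma 1 its squared error on $B_a$ is at least $1/\sum_{k=1}^na_k^2$. Asymptotically this exceeds the optimal squared error by the factor $1/(L(1-q)q^{L-1})>1$ on $H_2^\tau$, and by at least the factor $\mathrm e$ on the classes of Theorem 3(1). In the deterministic setting, by contrast, the rectangle rule is optimal on the classical periodic Sobolev classes [Zhe81].

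Thirdly, the gain from randomization can be read off. The deterministic rectangle rule has error $\sim2\mathrm e^{-\tau n}$ on $H_2^\tau$. The optimal Monte Carlo error is asymptotically $(1-q)\sqrt{Lq^{L-1}/2}$ times as large. This factor tends to $1/\sqrt2$ as $\tau\to\infty$ and behaves like $\sqrt{\tau/\mathrm e}$ as $\tau\to0$.

Finally, some questions remain open. The exact formulas for fixed $n$ concern linear methods and are established for $\tau\ge\log2$. For narrower strips and for general methods we have only the exponentially accurate formula of Theorem 2. For Sobolev classes the two bounds in Theorem 3(2) do not coincide.
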